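\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Convex Orderings of Normal Location-Scale Mixtures with Different Skewness: A Matrix Criterion and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the convex order between two normal mean mixtures, or two normal mean-variance mixtures. They share a positive non-degenerate mixing variable $Z$ with finite mean, but their locations, skewness vectors and positive definite scale matrices are arbitrary. For multivariate skew-normal distributions, the convex order coincides with the linear convex order, and both are equivalent to equality of the means together with an explicit matrix inequality. For mean-variance mixtures in which $Z$ is a generalized gamma convolution, such as generalized hyperbolic distributions, a criterion of the same form characterizes the linear convex order. The two orders then coincide in all dimensions if and only if $\theta=0$ or $\theta EZ\ge 1/2$, where $\theta=\sup\{s:Ee^{sZ}<\infty\}$. For variance gamma distributions of shape $\lambda$, in each fixed dimension $n\ge2$, they coincide if and only if $\lambda\ge1/2$. Applications to L\'evy risk models and to insurance portfolios are given.
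\end{abstract}

\section{Introduction and Motivation}

The convex order expresses that one random vector is less risky than another for every convex loss function; see \citet{MS} and \citet{SS}. In one dimension it can be checked through stop-loss transforms. In higher dimensions there is no comparably simple test, so one often settles for the linear convex order, which compares the two vectors portfolio by portfolio. The latter order is strictly weaker in general \citep{Pinelis,Gueant}. For a parametric model there are therefore two basic questions. Which pairs of parameters are convexly ordered? Do the portfolios detect the order?

For normal and elliptical distributions both answers are known: with a common generator, either order amounts to equal means and a positive semi-definite difference of the scale matrices \citep{Muller,Pan,Yin21}. Recently \citet{Gueant}, continuing the work of \citet{JP}, showed that portfolios also decide whether a centered normal law is dominated by a mixture of two centered normal laws. All these distributions are symmetric.

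Two standard constructions produce skewness from a centered normal vector $X$ and an independent positive variable $Z$. The mean mixture
\begin{equation}\label{mm}
Y\overset{d}{=}\mu+X+Z\delta
\end{equation}
is the skew-normal distribution of \citet{AD} when $Z$ is half-normal. It also covers the normal-exponential and normal-gamma models of \citet{AS}. The mean-variance mixture
\begin{equation}\label{mv}
Y\overset{d}{=}\mu+\sqrt Z\,X+Z\delta
\end{equation}
of \citet{BKS} covers the generalized hyperbolic distributions and the skew-slash distribution of \citet{Arslan}.

\citet{PZY} placed (\ref{mm}) and (\ref{mv}) in their class of generalized location-scale mixtures of elliptical distributions. Their Theorem 4.6 characterizes the convex and linear convex orders under the hypothesis that $\mu_1=\mu_2$ or $\delta_1=\delta_2$. Ordered vectors have equal means, so either hypothesis forces the other, and vectors with different skewness are never ranked. Related results are due to \citet{Jamali}, \citet{AIJ} and \citet{ABE}. For skew-elliptical vectors, \citet{Yin23} gives a sufficient condition with equal skewness and a separate necessary condition. \citet{BR} obtained sufficient conditions for generalized hyperbolic laws by comparing L\'evy measures and mixing variables. To our knowledge, no necessary and sufficient condition with unrestricted location, scale and skewness has been available for either family.

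We introduce a single matrix criterion, Condition (C) of Definition \ref{defC}, and prove the following results for a common mixing variable with finite mean. Let $\theta$ be the supremum of those $s$ for which $Ee^{sZ^2}$ is finite in model (\ref{mm}), or $Ee^{sZ}$ is finite in model (\ref{mv}).
\begin{enumerate}
\item If $\theta<\infty$, then (C) is necessary for the linear convex order (Theorem \ref{nec}).
\item Among all mixing laws with $0<\theta<\infty$, we determine those for which (C) characterizes the convex order in every dimension (Theorems \ref{thm-mm} and \ref{thm-mv}). The skew-normal family qualifies, which answers both questions for it.
\item If $Z$ in (\ref{mv}) is a generalized gamma convolution, then (C) characterizes the linear convex order. This order agrees with the convex order in every dimension if and only if $\theta=0$ or $\theta EZ\ge1/2$ (Theorem \ref{thm-ggc}).
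\end{enumerate}
Thus the equivalence found by \citet{PZY} survives the removal of their hypothesis in some classical families and fails in others. For variance gamma distributions of shape less than $1/2$ it fails already in the plane. Below the threshold we characterize the linear convex order only.

The proofs start from Gaussian interpolation, as in \citet{Muller} and \citet{PZY}, and use the Stein kernel of $Z$. Bounds on such kernels are a known route to comparisons with a normal law \citep{NPV,Saumard}. The new ingredients are a curved path in the parameter space, an identity that writes the derivative along this path as three Hessian terms, and test functions showing that the resulting sign conditions are necessary.

Section \ref{prelim} collects the facts we need. Section \ref{model} introduces the criterion and derives the identity. The ordering theorems are proved in Section \ref{results} and applied in Section \ref{appl}. Section \ref{concl} lists what remains open.

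\section{Preliminaries}\label{prelim}

We write $A\succeq B$ if $A-B$ is positive semi-definite, $\langle A,B\rangle={\rm tr}(A^TB)$ and $x_+=\max(x,0)$. The gradient and Hessian of $f$ are $\nabla f$ and $H_f$, and $e_1,\dots,e_n$ are the unit vectors. The letter $G$ denotes a standard normal variable, independent of the other variables present, with density $\phi$ and distribution function $\Phi$.

\subsection{Mixing distributions}

Throughout, $Z$ is a non-degenerate random variable with $Z>0$ almost surely and $m=EZ<\infty$. Put
\[
J(z)=E\big[(Z-m)\mathbf 1_{\{Z>z\}}\big]\ge0 .
\]
If $EZ^2<\infty$ and $g$ has a bounded continuous derivative on $(0,\infty)$, Fubini's theorem gives
\begin{equation}\label{cov}
E[(Z-m)g(Z)]=\int_0^\infty J(z)g'(z)\,dz .
\end{equation}
If the measure $J(z)\,dz$ has a density $\tau$ with respect to the law of $Z$, then $\tau\ge0$ is called the \emph{Stein kernel} of $Z$ \citep[see][]{LRS}. In that case (\ref{cov}) equals $E[\tau(Z)g'(Z)]$.

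The variable $Z$ is a \emph{generalized gamma convolution} (GGC) if it is infinitely divisible with a drift $z_0\ge0$ and a L\'evy density of the form
\[
z^{-1}\int_{(0,\infty)}e^{-xz}\,U(dx),\qquad z>0,
\]
for some measure $U$; see \citet{Bondesson}. Generalized inverse Gaussian laws \citep{Halgreen} and Pareto laws \citep{Thorin} are GGCs. The next facts follow from Corollary 15.11 and Theorem 25.17 of \citet{Sato}.

\begin{lemma}\label{ggc}
Let $Z$ be a GGC.
\begin{enumerate}
\item $Z$ is self-decomposable: for $0<t\le1$ there is $Z'\ge0$, independent of $Z$, with $Z\overset{d}{=}tZ+Z'$.
\item If $U((0,x])>0$, then $Ee^{xZ}=\infty$.
\end{enumerate}
\end{lemma}

\subsection{Integral Stochastic Orders}

\begin{definition}
For integrable random vectors in $\mathbb R^n$ we write
\begin{enumerate}
\item $Y_1\le_{cx}Y_2$ if $Ef(Y_1)\le Ef(Y_2)$ for all convex $f:\mathbb R^n\to\mathbb R$, the value $+\infty$ being allowed;
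\item $Y_1\le_{icx}Y_2$ if this holds for all increasing convex $f$;
\item $Y_1\le_{lcx}Y_2$ if $a^TY_1\le_{cx}a^TY_2$ for all $a\in\mathbb R^n$.
\end{enumerate}
\end{definition}

Clearly $\le_{cx}$ implies $\le_{lcx}$, which implies equality of the means. Let $\mathcal F_n$ be the set of smooth convex functions on $\mathbb R^n$ whose derivatives of every positive order are bounded. It suffices to test $\le_{cx}$ on $\mathcal F_n$. Indeed, a convex function is an increasing limit of maxima of finitely many affine functions, and each such maximum is a uniform limit of its mollifications.

We use two standard Gaussian formulas \citep[cf.][]{Muller}, valid for smooth $f$ with bounded derivatives. If $X\sim N_n(0,\Sigma)$, then
\begin{equation}\label{ibp}
E[X^T\nabla f(y+\alpha X)]=\alpha E\langle\Sigma,H_f(y+\alpha X)\rangle .
\end{equation}
If $W_s\sim N_n(y_s,\Sigma_s)$ with smooth $y_s$ and smooth positive definite $\Sigma_s$, then
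\begin{equation}\label{heat}
\frac{d}{ds}Ef(W_s)=E[\dot y_s^T\nabla f(W_s)]+\tfrac12E\langle\dot\Sigma_s,H_f(W_s)\rangle .
\end{equation}
We also need Yakubovich's S-lemma.

\begin{lemma}\label{slemma}
\citep{PT} Let $q_1,q_2$ be quadratic polynomials on $\mathbb R^n$, with $q_2$ positive somewhere. If $q_2(a)\ge0$ implies $q_1(a)\ge0$, then $q_1\ge tq_2$ on $\mathbb R^n$ for some $t\ge0$.
\end{lemma}

\section{Location-Scale Mixtures of Normal Distributions}\label{model}

Fix the law of $Z$ and an exponent $p\in\{0,1/2\}$. We compare vectors
\begin{equation}\label{pair}
Y_i\overset{d}{=}\mu_i+Z^pX_i+Z\delta_i,\qquad X_i\sim N_n(0,\Sigma_i),\qquad i=1,2,
\end{equation}
where $\mu_i,\delta_i\in\mathbb R^n$, $\Sigma_i$ is positive definite and $X_i$ is independent of $Z$. Models (\ref{mm}) and (\ref{mv}) correspond to $p=0$ and $p=1/2$. The centered member of the family is denoted by
\[
Y(\Sigma,\delta)=Z^pX+(Z-m)\delta,\qquad X\sim N_n(0,\Sigma).
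\]
Adding an independent normal vector to $X$ and applying Jensen's inequality shows that
\begin{equation}\label{scale}
\Sigma\preceq\Sigma'\quad\Longrightarrow\quad Y(\Sigma,\delta)\le_{cx}Y(\Sigma',\delta).
\end{equation}
Define
\[
r=2-2p,\qquad \theta=\sup\{s\ge0:E\exp(sZ^r)<\infty\},\qquad c=\frac1{r\theta}.
\]
\emph{From now on we assume that $\theta<\infty$.} The value $\theta=0$, with $c=\infty$, is allowed.

\begin{definition}\label{defC}
The pair (\ref{pair}) satisfies \emph{Condition (C)} if $\mu_1+m\delta_1=\mu_2+m\delta_2$ and, for some $t\in[0,1]$,
\begin{equation}\label{M}
M_t=\begin{pmatrix}t^{2p}\Sigma_2-\Sigma_1& t\delta_2-\delta_1\\ (t\delta_2-\delta_1)^T&2\theta(1-t^{r})\end{pmatrix}\succeq0,
\end{equation}
where $0^0=1$. We say that (C) is \emph{exact in dimension $n$} if every $n$-dimensional pair satisfying (C) has $Y_1\le_{cx}Y_2$.
\end{definition}

\begin{remark}\label{zero}
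If $\theta=0$ or $t=1$, the corner entry vanishes. Then (\ref{M}) says that $\delta_1=t\delta_2$ and $\Sigma_1\preceq t^{2p}\Sigma_2$. If $\theta>0$, the skewness vectors need not be parallel.
\end{remark}

The first lemma reduces exactness to an infinitesimal inequality. For $\theta>0$, $f\in\mathcal F_n$, $\Sigma\succeq0$ and $\delta,\ell\in\mathbb R^n$, put $Y=Y(\Sigma,\delta)$ and
\begin{equation}\label{D}
D(f;\Sigma,\delta,\ell)=E\Big[Z^{2p}\big\langle c\ell\ell^T+p\Sigma,H_f(Y)\big\rangle+(Z-m)(\delta-2\ell)^T\nabla f(Y)\Big].
\end{equation}

\begin{lemma}\label{reduce}
Let $\theta>0$. Condition (C) is exact in dimension $n$ if and only if $D(f;\Sigma,\delta,\ell)\ge0$ for all $f\in\mathcal F_n$, $\Sigma\succeq0$ and $\delta,\ell\in\mathbb R^n$.
\end{lemma}

\begin{proof}
For positive definite $\Sigma$ and $s\ge0$, define $\ell_s=e^{(1-r)s}\ell$ and
\[
\delta_s=e^{s}\Big(\delta-\frac2r(1-e^{-rs})\ell\Big),\qquad
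\Sigma_s=e^{2ps}\Big(\Sigma+\frac{2c}{r}(1-e^{-rs})\ell\ell^T\Big).
\]
Then $\dot\delta_s=\delta_s-2\ell_s$ and $\dot\Sigma_s=2p\Sigma_s+2c\ell_s\ell_s^T$. Applying (\ref{heat}) conditionally on $Z$ gives
\begin{equation}\label{path}
\frac{d}{ds}Ef(Y(\Sigma_s,\delta_s))=D(f;\Sigma_s,\delta_s,\ell_s).
\end{equation}

Suppose that (C) is exact. For the pair $Y(\Sigma,\delta)$, $Y(\Sigma_s,\delta_s)$ and $t=e^{-s}$, we have
\[
M_t=2\theta(1-t^r)\begin{pmatrix}c\ell\\-1\end{pmatrix}\begin{pmatrix}c\ell\\-1\end{pmatrix}^T\succeq0 .
\]
So the pair is convexly ordered, and the derivative (\ref{path}) is nonnegative at $s=0$. Singular $\Sigma$ follows by dominated convergence.

Conversely, suppose that $D\ge0$ always, and take a centered pair with $M_t\succeq0$. If $t=1$, use Remark \ref{zero} and (\ref{scale}). If $0<t<1$, start the path at $(\Sigma_1,\delta_1)$ with
\[
\ell=\frac{r(\delta_1-t\delta_2)}{2(1-t^r)}
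\]
and stop it at $s=-\log t$. Then $\delta_s=\delta_2$, and the Schur complement in (\ref{M}) gives
\[
t^{2p}\Sigma_s=\Sigma_1+\frac{(\delta_1-t\delta_2)(\delta_1-t\delta_2)^T}{2\theta(1-t^r)}\preceq t^{2p}\Sigma_2 .
\]
By (\ref{path}) and (\ref{scale}), $Y_1\le_{cx}Y(\Sigma_s,\delta_2)\le_{cx}Y_2$.

Finally, $t=0$ can occur only for $p=0$. Replacing $\Sigma_2$ by $\Sigma_2+\varepsilon I$ then makes $M_0$ positive definite, and hence also $M_t$ for small $t>0$. Apply the previous case and let $\varepsilon\to0$.
\end{proof}

The sign of $D$ is governed by the following property of the mixing law.

\begin{assumption}\label{ass}
$\theta>0$, and $Z$ has a Stein kernel satisfying $\tau(Z)\le cZ^{2p}$ almost surely.
\end{assumption}

\begin{lemma}\label{identity}
Let Assumption \ref{ass} hold. With $Y=Z^pX+(Z-m)\delta$, $H=H_f(Y)$ and $T=\delta+pZ^{p-1}X$,
\begin{equation}\label{id}
\begin{split}
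D(f;\Sigma,\delta,\ell)={}&E\big[(cZ^{2p}-\tau(Z))\,\ell^TH\ell\big]+E\big[\tau(Z)(T-\ell)^TH(T-\ell)\big]\\
&+p\,E\Big[\Big(m-\frac{\tau(Z)}{2Z}\Big)\langle\Sigma,H\rangle\Big],
\end{split}
\end{equation}
where the last term is absent if $p=0$.
\end{lemma}

\begin{proof}
All moments of $Z$ are finite, and the bound on $\tau$ makes each term integrable. For $z>0$ let $Y_z=z^pX+(z-m)\delta$ and $T_z=\partial_zY_z$, and put
\[
F(z)=Ef(Y_z),\qquad \gamma(z)=E[\ell^T\nabla f(Y_z)],\qquad q(z)=E\langle\Sigma,H_f(Y_z)\rangle .
\]
Both values of $p$ satisfy $pz^{2p}=pz$. Hence (\ref{ibp}) gives
\[
F'(z)=E[T_z^T\nabla f(Y_z)]=E[\delta^T\nabla f(Y_z)]+pq(z).
\]
The same formula, applied to the derivatives of $f$, shows that $F''$ and $\gamma'$ are bounded. Differentiating directly and using (\ref{ibp}) again,
\[
\gamma'(z)=E[\ell^TH_f(Y_z)T_z],\qquad F''(z)=E[T_z^TH_f(Y_z)T_z]-\frac{p}{2z}q(z).
\]
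Now apply (\ref{cov}) to $g=F'-2\gamma$. This yields
\[
\begin{split}
E[(Z-m)(\delta-2\ell)^T\nabla f(Y)]={}&E\big[\tau(Z)(T^THT-2\ell^THT)\big]\\
&-E\Big[p\Big(Z-m+\frac{\tau(Z)}{2Z}\Big)q(Z)\Big].
\end{split}
\]
The remaining part of (\ref{D}) is $E[cZ^{2p}\ell^TH\ell]+pE[Zq(Z)]$. Adding it and completing the square proves (\ref{id}).
\end{proof}

\section{Stochastic Ordering Results}\label{results}

We first show that Condition (C) can be read off from the tails of the portfolios. No regularity of $Z$ is needed.

\begin{theorem}\label{nec}
Let $Y_1,Y_2$ follow (\ref{pair}) with $\theta<\infty$. If $Y_1\le_{lcx}Y_2$, then Condition (C) holds.
\end{theorem}

\begin{proof}
The means are equal, so we may take them to be zero. For $a\in\mathbb R^n$ write $d_i=a^T\delta_i$ and $\sigma_i^2=a^T\Sigma_ia$.

\emph{Step 1. If $\theta=0$, no $a$ has $d_1>d_2\ge0$.} Otherwise, scale $a$ so that $d_1=1$, and choose $w\in(d_2,1)$. By Jensen's inequality and the hypothesis,
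\[
Z\le_{cx}m+a^TY_1\le_{cx}m+d_2(Z-m)+\sigma_2Z^pG .
\]
The last variable is at most $wZ+(1-w)W$, where $W=C(1+|G|^{2/r})$ for a large constant $C$. For $p=1/2$ this uses the inequality between arithmetic and geometric means. Thus, for every $x$,
\[
E(Z-x)_+\le wE(Z-x)_++(1-w)E(W-x)_+ .
\]
Hence $Z\le_{icx}W$, and $E\exp(sZ^r)\le E\exp(sW^r)<\infty$ for small $s>0$. This contradicts $\theta=0$.

\emph{Step 2. The case $p=1/2$.} If $\theta=0$ and $\delta_2=0$, Step 1 gives $\delta_1=0$. Comparing $E|a^TY_i|$ then gives $\Sigma_1\preceq\Sigma_2$, so $M_1\succeq0$.

In all other cases put $\kappa_i(a)=d_i+\sigma_i^2/2$. The open ellipsoid $\{\kappa_2<\theta\}$ is nonempty. Since $Ee^{a^TY_i}=e^{-md_i}Ee^{\kappa_i(a)Z}$, we have $\kappa_1\le\theta$ on this ellipsoid, and therefore on its closure $\{\kappa_2\le\theta\}$. Lemma \ref{slemma} provides $t\ge0$ with
\begin{equation}\label{kappa}
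\theta-\kappa_1(a)\ge t(\theta-\kappa_2(a))\qquad\text{for all }a.
\end{equation}
Twice the difference of the two sides is $(a^T,1)M_t(a^T,1)^T$, so (\ref{kappa}) is equivalent to $M_t\succeq0$. If $\theta>0$, the corner entry gives $t\le1$. If $\theta=0$, then $\delta_1=t\delta_2$, and Step 1 with $a=\delta_2$ gives $t\le1$.

\emph{Step 3. The case $p=0$.} We have
\[
\limsup_{s\to\infty}2s^{-2}\log Ee^{sZ}=c .
\]
Indeed, $sZ\le\eta Z^2+s^2/(4\eta)$ for $0<\eta<\theta$ shows that the left side is at most $c$. If it is less than a finite $c'$, Chernoff's bound gives $P(Z>z)\le e^{-z^2/(2c')}$ for large $z$, so that $c\le c'$.

For $d\le0$ we have $0\le\log Ee^{sd(Z-m)}\le s|d|m$. Comparing $Ee^{sa^TY_i}$ as $s\to\infty$ therefore gives, with $\infty\cdot0=0$,
\begin{equation}\label{support}
\sigma_1^2+c(d_1)_+^2\le\sigma_2^2+c(d_2)_+^2\qquad\text{for all }a.
\end{equation}
Choosing the sign of $a$ so that $d_2\le0$ shows that $\Delta=\Sigma_2-\Sigma_1\succeq0$.

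If $\theta=0$, then (\ref{support}) shows that $d_2\le0$ implies $d_1\le0$. Hence $\delta_1=t\delta_2$ with $t\ge0$, and by Step 1 we may take $t\le1$. Thus $M_t\succeq0$.

If $\theta>0$, consider the compact convex set
\[
\{t\delta_2+c^{-1/2}\Delta^{1/2}v:\ t\ge0,\ t^2+\|v\|^2\le1\}.
\]
Its support function at $a$ is $((d_2)_+^2+a^T\Delta a/c)^{1/2}$, which is at least $d_1$ by (\ref{support}). So the set contains $\delta_1$. For the corresponding $t$ and $v$, and since $2\theta=1/c$,
\[
(a^T,x)M_t(a^T,x)^T\ge\|\Delta^{1/2}a-xc^{-1/2}v\|^2\ge0 .\qedhere
\]
\end{proof}

By Theorem \ref{nec}, whenever (C) is exact in dimension $n$, all $n$-dimensional pairs satisfy
\begin{equation}\label{equiv}
Y_1\le_{cx}Y_2\iff Y_1\le_{lcx}Y_2\iff\text{(C)}.
\end{equation}
The next lemma shows that Assumption \ref{ass} is forced by exactness.

\begin{lemma}\label{dimone}
If $\theta>0$ and (C) is exact in dimension one, then Assumption \ref{ass} holds.
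\end{lemma}

\begin{proof}
In Lemma \ref{reduce} take $\Sigma=0$, $\delta=\ell=1$ and $f(y)=g(y+m)$ with $g\in\mathcal F_1$. By (\ref{cov}),
\[
\int_0^\infty J(z)g''(z)\,dz\le E[cZ^{2p}g''(Z)].
\]
Here $g''$ can be any nonnegative smooth function with compact support. Hence $J(z)\,dz\le cz^{2p}P(Z\in dz)$ as measures.
\end{proof}

\begin{theorem}\label{thm-mm}
Let $p=0$ and $\theta<\infty$. The equivalences (\ref{equiv}) hold in every dimension if and only if $\theta=0$ or Assumption \ref{ass} holds.
\end{theorem}

\begin{proof}
Necessity is Lemma \ref{dimone}. Under Assumption \ref{ass} both terms of (\ref{id}) are nonnegative, and Lemma \ref{reduce} applies. If $\theta=0$, then (C) gives $\delta_1=t\delta_2$ and $\Sigma_1\preceq\Sigma_2$. Since $t(Z-m)\le_{cx}Z-m$, conditioning on $X_1$ yields $Y(\Sigma_1,\delta_1)\le_{cx}Y(\Sigma_1,\delta_2)$. Now use (\ref{scale}).
\end{proof}

For mean-variance mixtures, the third term of (\ref{id}) calls for a second condition. This condition turns out to be necessary as well.

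\begin{theorem}\label{thm-mv}
Let $p=1/2$ and $0<\theta<\infty$.
\begin{enumerate}
\item The equivalences (\ref{equiv}) hold in every dimension if and only if Assumption \ref{ass} holds and $\theta m\ge1/2$.
\item If $Z$ has a gamma distribution with shape $\lambda<1/2$, then (C) is not exact in any dimension $n\ge2$.
\end{enumerate}
\end{theorem}

The proof uses the fact that the tail of $Z$ is nearly exponential on suitable distant intervals. This fact is proved in the Appendix.

\begin{lemma}\label{tail}
Let $p=1/2$, $\theta=1$ and $A>0$, and let Assumption \ref{ass} hold. Along some sequence of real numbers $N\to\infty$, the measures
\[
\nu_N(B)=\frac{E[(Z-m)\mathbf 1_{\{Z-N\in B\}}]}{J(N)},\qquad B\subset(-A,A],
\]
converge weakly to $e^{-x}dx$ on $[-A,A]$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm-mv}]
Replacing $(Z,\Sigma_i,\delta_i)$ by $(\theta Z,\Sigma_i/\theta,\delta_i/\theta)$ does not affect the laws of the $Y_i$, Condition (C), Assumption \ref{ass} or the product $\theta m$. So assume that $\theta=c=1$.

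We first derive a consequence of exactness in a dimension $n\ge2$. Let $g\in\mathcal F_1$ be increasing, let $b,k,l\in\mathbb R$, and let $\eta\ge0$ and $\varepsilon>0$. The function
\[
f(y)=g\Big(k+bm+y_1+\eta\sqrt{\varepsilon+(y_2^2+\dots+y_n^2)/(n-1)}\Big)
\]
belongs to $\mathcal F_n$. Apply Lemma \ref{reduce} with $\Sigma={\rm diag}(0,1,\dots,1)$, $\delta=be_1$ and $\ell=le_1$. By (\ref{ibp}), the term $Z\langle\Sigma,H_f\rangle$ in (\ref{D}) may be replaced by $\sqrt Z\,X^T\nabla f$. Letting $\varepsilon\to0$ by dominated convergence gives
\begin{equation}\label{test}
\begin{gathered}
E\Big[l^2Zg''(V)+\Big((b-2l)(Z-m)+\tfrac12\eta R\sqrt Z\Big)g'(V)\Big]\ge0,\\
V=k+bZ+\eta R\sqrt Z .
\end{gathered}
\end{equation}
Here $R\ge0$ is independent of $Z$, and $(n-1)R^2$ is chi-square with $n-1$ degrees of freedom.

1. If Assumption \ref{ass} holds and $m\ge1/2$, then $m-\tau(Z)/(2Z)\ge0$. All three terms of (\ref{id}) are nonnegative, and Lemma \ref{reduce} gives exactness.

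Conversely, let (C) be exact in every dimension. Assumption \ref{ass} holds by Lemma \ref{dimone}. Since $R\to1$ in $L^1$ as $n\to\infty$, inequality (\ref{test}) holds with $R=1$. Fix $\rho>0$ and let $g$ vanish on $(-\infty,-\rho^2]$. For large $N$ choose
\[
b=-4N,\qquad\eta=8N^{3/2},\qquad k=-4N^2,\qquad l=2\rho .
\]
Then $V=-4N(\sqrt Z-\sqrt N)^2$, and the integrand in (\ref{test}) vanishes unless $|Z-N|<A$, where $A=\rho+1$. Divided by $Z-m$, the integrand equals
\[
\frac{4\rho^2Z}{Z-m}\,g''(V)+\Big(\frac{4N(m-Z+\sqrt{NZ})}{Z-m}-4\rho\Big)g'(V).
\]
Write $Z=N+x$. Uniformly for $|x|\le A$, we have $V\to-x^2$ and $\sqrt{NZ}-Z\to-x/2$. Dividing (\ref{test}) by $J(N)$ and applying Lemma \ref{tail}, we obtain
\[
\int_{-\rho}^{\rho}\big[4\rho^2g''(-x^2)+(4m-2x-4\rho)g'(-x^2)\big]e^{-x}\,dx\ge0 .
\]
Let $g''$ run through smooth probability densities whose supports shrink to the point $-\rho^2$ from the right. In the limit,
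\[
0\le4\rho\cosh\rho+\int_{-\rho}^{\rho}(4m-2x-4\rho)e^{-x}\,dx=8\rho e^{-\rho}+(8m-4)\sinh\rho .
\]
Letting $\rho\to\infty$ gives $m\ge1/2$.

2. Now $Z$ has density $z^{\lambda-1}e^{-z}/\Gamma(\lambda)$, and $m=\lambda$. Suppose that (C) is exact in some dimension $n\ge2$. In (\ref{test}) take $b=l=1$, $k=0$ and a non-constant $g$ vanishing on $(-\infty,1]$. Denote the left side by $h(\eta)$. Integration by parts gives
\[
h(0)=E[Zg''(Z)-(Z-\lambda)g'(Z)]=0 .
\]
Differentiating under the expectation and integrating by parts twice,
\[
\begin{split}
\frac{h'(0)}{ER}&=E\big[Z^{3/2}g'''(Z)-(Z-\lambda)Z^{1/2}g''(Z)+\tfrac12Z^{1/2}g'(Z)\big]\\
&=\tfrac12E\big[Z^{1/2}(g'(Z)-g''(Z))\big]
=\tfrac12\big(\lambda-\tfrac12\big)E\big[Z^{-1/2}g'(Z)\big]<0 .
\end{split}
\]
So $h(\eta)<0$ for small $\eta>0$, which contradicts (\ref{test}).
\end{proof}

For generalized gamma convolutions, Condition (C) always orders the portfolios. The threshold therefore marks exactly where the two orders separate.

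\begin{theorem}\label{thm-ggc}
Let $p=1/2$ and let $Z$ be a non-degenerate GGC with finite mean $m$. Then $\theta<\infty$, and the following statements hold.
\begin{enumerate}
\item In every dimension, $Y_1\le_{lcx}Y_2$ if and only if Condition (C) holds.
\item If $\theta=0$ or $\theta m\ge1/2$, then (\ref{equiv}) holds in every dimension.
\item If $0<\theta m<1/2$, then in some dimension there is a pair (\ref{pair}) with $Y_1\le_{lcx}Y_2$ and $Y_1\not\le_{cx}Y_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $U\ne0$, Lemma \ref{ggc}(2) shows that $\theta<\infty$ and that $U$ is carried by $[\theta,\infty)$.

1. Necessity is Theorem \ref{nec}. For sufficiency we compare L\'evy measures, a standard device \citep[cf.][]{BR}. Assume (C), fix $a\ne0$ and keep the notation of the proof of Theorem \ref{nec}. For $x>0$, let $-\zeta_i^-(x)<0<\zeta_i^+(x)$ be the two solutions $s$ of $\kappa_i(sa)=x$. If $x\ge\theta$ and $\kappa_2(sa)\le x$, then (\ref{kappa}) gives
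\[
\kappa_1(sa)\le\theta+t(x-\theta)\le x .
\]
Hence $\zeta_1^\pm(x)\ge\zeta_2^\pm(x)$ for $U$-almost every $x$.

Up to a shift, $a^TY_i$ is a Brownian motion with drift $d_i$ and variance $\sigma_i^2$, evaluated at the independent time $Z$. The Laplace transform of the first passage time of this Brownian motion to a level $y$ gives
\[
\int_0^\infty\frac{1}{\sigma_i\sqrt z}\,\phi\Big(\frac{y-d_iz}{\sigma_i\sqrt z}\Big)\frac{e^{-xz}}{z}\,dz=\frac{e^{-\zeta_i^\pm(x)|y|}}{|y|},\qquad\pm y>0 .
\]
By the subordination formula \citep[Theorem 30.1]{Sato}, $a^TY_i$ is infinitely divisible with Gaussian variance $z_0\sigma_i^2$ and L\'evy density
\[
|y|^{-1}\int e^{-\zeta_i^\pm(x)|y|}\,U(dx),\qquad\pm y>0 .
\]
Since also $\sigma_1^2\le t\sigma_2^2\le\sigma_2^2$, both quantities for $i=1$ are at most those for $i=2$. Thus $a^TY_2$ is distributed as $a^TY_1$ plus an independent variable. That variable is integrable and has mean zero, because the means agree. Jensen's inequality gives $a^TY_1\le_{cx}a^TY_2$.

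2. Let $\theta>0$. By part 1, (C) is exact in dimension one, so Assumption \ref{ass} holds by Lemma \ref{dimone}. Theorem \ref{thm-mv}(1) now applies.

Let $\theta=0$. Then (C) gives $\delta_1=t\delta_2$ and $\Sigma_1\preceq t\Sigma_2$, with $0<t\le1$. Take $Z'$ from Lemma \ref{ggc}(1) and a copy $X_2'$ of $X_2$, with all variables independent. Then
\[
Y(\Sigma_2,\delta_2)\overset{d}{=}\big[\sqrt{tZ}\,X_2+t(Z-m)\delta_2\big]+\big[\sqrt{Z'}\,X_2'+(Z'-EZ')\delta_2\big].
\]
The first bracket is $Y(t\Sigma_2,\delta_1)$, and the second is centered and independent of it. Jensen's inequality and (\ref{scale}) give $Y_1\le_{cx}Y_2$.

3. By Theorem \ref{thm-mv}(1), some pair satisfies (C) without being convexly ordered. Apply part 1 to this pair.
\end{proof}

\section{Some Applications}\label{appl}

\subsection{Skew-Normal and Generalized Hyperbolic Distributions}

We write a skew-normal vector as $\mu+X+|G|\delta$ with $X\sim N_n(0,\Sigma)$. Its usual dispersion matrix is then $\Sigma+\delta\delta^T$.

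\begin{corollary}\label{sn}
Let $Y_i\overset{d}{=}\mu_i+X_i+|G|\delta_i$ with $\Sigma_i$ positive definite. The following statements are equivalent:
\begin{enumerate}
\item $Y_1\le_{cx}Y_2$;
\item $Y_1\le_{lcx}Y_2$;
\item $\mu_1+\sqrt{2/\pi}\,\delta_1=\mu_2+\sqrt{2/\pi}\,\delta_2$, and for all $a\in\mathbb R^n$,
\begin{equation}\label{sncond}
a^T\Sigma_1a+(a^T\delta_1)_+^2\le a^T\Sigma_2a+(a^T\delta_2)_+^2 .
\end{equation}
\end{enumerate}
If $\Delta=\Sigma_2-\Sigma_1$ is positive definite, then (\ref{sncond}) holds for all $a$ if and only if
\begin{equation}\label{closed}
\delta_1^T\Delta^{-1}\delta_1\le1+\frac{(\delta_1^T\Delta^{-1}\delta_2)_+^2}{1+\delta_2^T\Delta^{-1}\delta_2}.
\end{equation}
\end{corollary}

\begin{proof}
Here $p=0$, $\theta=1/2$ and $c=1$. For $z>0$,
\[
J(z)=2\phi(z)-2m(1-\Phi(z))\le2\phi(z),
\]
so $\tau\le1$ and Theorem \ref{thm-mm} applies. Step 3 in the proof of Theorem \ref{nec} shows that statement 2 implies statement 3, and that statement 3 implies (C). For positive definite $\Delta$, inequality (\ref{M}) reads
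\[
t^2+(t\delta_2-\delta_1)^T\Delta^{-1}(t\delta_2-\delta_1)\le1 .
\]
Minimizing the left side over $t\ge0$ gives (\ref{closed}).
\end{proof}

\begin{example}
Take bivariate skew-normal vectors with equal means, $\Sigma_2=\Sigma_1+I$, $\delta_1=xe_1$ and $\delta_2=e_2$. By (\ref{closed}), $Y_1\le_{cx}Y_2$ exactly when $|x|\le1$, although the skewness vectors are orthogonal. The covariance matrices are ordered on the larger range $|x|\le(1-2/\pi)^{-1/2}\approx1.66$. Thus the first two moments do not determine the order.
\end{example}

A generalized hyperbolic (GH) vector is a mixture (\ref{mv}) in which $Z$ has density proportional to $z^{\lambda-1}\exp(-(\chi/z+\psi z)/2)$. The limiting cases are the variance gamma family ($\chi=0$, $\lambda>0$) and the GH skew-$t$ family ($\psi=0$). In the latter we require $\lambda<-1$, so that $m<\infty$.

\begin{corollary}
Consider GH vectors with common $(\lambda,\chi,\psi)$ and $m<\infty$.
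\begin{enumerate}
\item The linear convex order is characterized by (C), with $p=1/2$ and $2\theta=\psi$.
\item It coincides with the convex order in all dimensions if and only if $\psi=0$ or $\psi m\ge1$.
\item In the variance gamma family, for each fixed $n\ge2$, the two orders coincide if and only if $\lambda\ge1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The mixing law is a GGC with $\theta=\psi/2$, and $\theta m=\lambda$ when $\chi=0$. Apply Theorems \ref{thm-ggc} and \ref{thm-mv}(2).
\end{proof}

For $\omega=\sqrt{\chi\psi}>0$, one has $\psi m=\omega K_{\lambda+1}(\omega)/K_\lambda(\omega)$, where $K_\lambda$ is the modified Bessel function of the third kind. This quantity exceeds $2\lambda$, and it equals $\omega$ when $\lambda=-1/2$. Table \ref{tab} lists the resulting special cases. The skew-slash law has a Pareto mixing variable, so that $\theta=0$.

\begin{table}[ht]
\centering
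\caption{Families with a common mixing law of finite mean. In each of them, (C) characterizes the linear convex order.}\label{tab}
\medskip
\begin{tabular}{lcl}
\hline
Family & $p$ & $\le_{cx}$ equals $\le_{lcx}$ in all dimensions\\ \hline
Skew-normal & $0$ & always\\
Normal-exponential, normal-gamma & $0$ & always\\
GH skew-$t$, GH skew-slash & $1/2$ & always\\
Hyperbolic, asymmetric Laplace & $1/2$ & always\\
Variance gamma & $1/2$ & if and only if $\lambda\ge1/2$\\
Normal inverse Gaussian & $1/2$ & if and only if $\chi\psi\ge1$\\ \hline
\end{tabular}
\end{table}

\subsection{Applications in Risk Models}

Suppose that the losses of $n$ business lines accumulate as a L\'evy process. The threshold of Theorem \ref{thm-ggc} then becomes a time horizon, after which portfolio comparisons control all convex losses.

\begin{corollary}
Let $Y_1(u)$ and $Y_2(u)$, $u\ge0$, be L\'evy processes whose values at time one follow (\ref{pair}), with $p=1/2$ and a GGC mixing variable having $\theta>0$. Put $u^*=1/(2\theta m)$.
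\begin{enumerate}
\item If $Y_1(u)\le_{lcx}Y_2(u)$ for one $u>0$, then this holds for all $u>0$, and $Y_1(u)\le_{cx}Y_2(u)$ for all $u\ge u^*$.
\item For each $u\in(0,u^*)$ there are, in some dimension, two such processes with $Y_1(u)\le_{lcx}Y_2(u)$ and $Y_1(u)\not\le_{cx}Y_2(u)$.
\end{enumerate}
\end{corollary}

\begin{proof}
At time $u$ the parameters are $(u\mu_i,\Sigma_i,\delta_i)$. The mixing variable is a GGC with mean $um$ and the same $\theta$. So (C) does not depend on $u$, and Theorem \ref{thm-ggc} gives both claims.
\end{proof}

For a gamma clock with mean one and variance $v$ at time one, the horizon is $u^*=v/2$. We end with a comparison of insurance portfolios whose claims may have different skewness.

\begin{corollary}
Let $Y_1,Y_2$ follow (\ref{pair}) in a family where (C) is exact in dimension $n$. Suppose that (\ref{M}) holds for some $t\in[0,1]$.
\begin{enumerate}
\item If $EY_1\le EY_2$ componentwise, then $Y_1\le_{icx}Y_2$. In particular,
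\[
\sum_jY_{1,j}\le_{icx}\sum_jY_{2,j},\qquad \max_jY_{1,j}\le_{icx}\max_jY_{2,j}.
\]
\item If $EY_1=EY_2$, the Gini indices satisfy
\[
n^{-2}\sum_{j,k}|Y_{1,j}-Y_{1,k}|\le_{icx}n^{-2}\sum_{j,k}|Y_{2,j}-Y_{2,k}| .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By exactness, $Y_1\le_{cx}Y_2-(EY_2-EY_1)$, and the right side is at most $Y_2$. The sum and the maximum are increasing convex functions of the claims, and the Gini index is a convex function.
\end{proof}

\section{Concluding Remarks}\label{concl}

A single matrix criterion describes the convex order for all non-singular skew-normal distributions. It also does so for generalized hyperbolic distributions with a common mixing law of finite mean, provided that $\theta=0$ or $\theta m\ge1/2$. In the remaining generalized hyperbolic families it describes the linear convex order, which is strictly weaker in some dimension.

Three questions are left open. First, we have no criterion for the convex order itself when $0<\theta m<1/2$. Second, outside the variance gamma family, we do not know the smallest dimension in which the two orders separate. Third, the results do not cover mixing laws with $\theta=\infty$, the skew-$t$ distributions obtained as scale mixtures of skew-normal laws, or general elliptical generators.

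\appendix
\section{The proof of Lemma \ref{tail}}

\begin{proof}
Since $\theta<\infty$, the variable $Z$ is unbounded, so $J>0$ on $(m,\infty)$. On this interval Assumption \ref{ass} gives the inequality of measures
\[
-dJ(z)=(z-m)P(Z\in dz)\ge(1-m/z)J(z)\,dz .
\]
Hence $L(z)=J(z)e^zz^{-m}$ is positive and nonincreasing on $(m,\infty)$.

Suppose that $\limsup_{N\to\infty}L(N+A)/L(N-A)<1$. Then $L$ decays exponentially. Since $P(Z>z)\le J(z)$ for $z\ge m+1$, it follows that $P(Z>z)=O(e^{-(1+\varepsilon)z})$ for some $\varepsilon>0$. This contradicts $\theta=1$.

So $L(N+A)/L(N-A)\to1$ along some sequence $N\to\infty$. By the monotonicity of $L$, along this sequence $J(N+x)/J(N)\to e^{-x}$ uniformly for $|x|\le A$. Therefore, for $-A\le x<y\le A$,
\[
\nu_N((x,y])=\frac{J(N+x)-J(N+y)}{J(N)}\longrightarrow e^{-x}-e^{-y},
\]
which is the claimed weak convergence.
\end{proof}

\end{document}
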